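# Influence Function Extrapolation in Information Diffusion Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Can cascades started by a few people tell us the influence of many? Existing model-free guarantees for influence learning concern source sets distributed like the training sets, whereas a campaign is usually larger than the trials that precede it. In this paper, we determine how well influence can be learned when each training cascade is seeded with at most a fraction $\beta$ of a campaign, in expectation. Over all live-edge diffusion models and campaign distributions on $d$ nodes, the minimax squared error of the normalized influence from $m$ cascades is, up to logarithmic factors,
$$(d/m)^{\min\left\{\frac12,\ \frac2\pi\arcsin\frac{\beta}{2-\beta}\right\}}.$$
This holds for $d\le m\lesssim d^3$, and for far larger $m$ when the second exponent is the smaller one. Scaling down therefore leaves the rate unchanged until $\beta=2\sqrt2-2$. We also show that experiments with $k$ sources suffice to select $n\ll k^2$ sources with approximation ratio $1-1/e-\epsilon$, at cost $\mathrm{poly}(d)(2/\epsilon)^{O(n/k)}$. The exponential dependence on $n/k$ is necessary.

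## 1. Introduction

Influence maximization asks for a set of sources whose adoption of an idea reaches as many people as possible (Kempe et al., 2003). Its objective has to be estimated from data. Du et al. (2014) proposed to do this without committing to a diffusion model. The influence functions of the standard models are all coverage functions, and their algorithm, INFLULEARNER, fits a coverage function directly to cascades.

However, a gap remains between this guarantee and its intended use. First, the error is measured on the training distribution, as it is in later work (Narasimhan et al., 2015; He et al., 2016). Recorded cascades tend to have few sources, and the sets we want to evaluate may be larger than all of them. Second, methods that first infer the network (Chen et al., 2021) can evaluate larger sets, but only by trusting a particular model. Third, submodularity alone does not permit extrapolation. The functions $|\mathcal S|$ and $\min\{|\mathcal S|,k\}$ agree on all sets with at most $k$ elements.

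Does the coverage structure let us predict beyond the scale of the data, and at what price? We show that it does, and we identify the optimal exponent. Our results are as follows.

**Model-free extrapolation.** Every coverage function that fits scaled-down cascades also predicts full campaigns. Edges may be arbitrarily dependent, and so may the members of a campaign (Corollary 2).

**Optimal sample complexity.** We give upper and lower bounds that match up to logarithmic factors (Theorem 7). Squared error $\epsilon$ takes about $d/\epsilon^2$ cascades for every $\beta\ge0.83$, about $d/\epsilon^3$ for $\beta=2/3$, and about $d/\epsilon^{\pi/\beta}$ for small $\beta$. The lower bounds also apply to adaptively designed experiments.

**An estimator attaining the rate.** Extrapolating a bound on the training error gives only half of the optimal exponent for small $\beta$. We recover the other half with a linear program, analyzed by continuation in two complex variables.

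**Influence maximization from small experiments.** A modified greedy algorithm attains the ratio $1-1/e-\epsilon$ without trying any set close to the size of its output (Theorem 10).

## 2. Diffusion Models and Pilot Cascades

We use the representation of Du et al. (2014). A *diffusion model* is any distribution over reachability relations on a set $\mathcal V$ of $d$ nodes. This includes the independent cascade model in discrete or continuous time and the linear threshold model. Let $p_j$ be the law of the set $r$ of nodes that reach $j$, and let $\phi(u)=\min\{u,1\}$. Then
$$f_j(\mathcal S)=\mathbb E_{r\sim p_j}\,\phi(|\mathcal S\cap r|),\qquad \sigma(\mathcal S)=\sum\nolimits_j f_j(\mathcal S).$$
Both $f_j$ and the normalized influence $\sigma/d$ have the form
$$f(\mathcal S)=\mathbb E_{r\sim p}\,\phi(|\mathcal S\cap r|).\tag{1}$$
A cascade with sources $\mathcal T$ and influenced set $\mathcal I$ supplies a label $y\in[0,1]$ with mean $f(\mathcal T)$. The label is $\mathbb I\{j\in\mathcal I\}$ for $f_j$ and $|\mathcal I|/d$ for $\sigma/d$. Our upper bounds cover both targets, and our lower bounds are for $\sigma/d$.

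*Campaigns* $\mathcal S$ come from an arbitrary distribution $p_\chi$ on sets of at most $n$ nodes. The *risk* of an estimate is $\mathbb E(\widehat f(\mathcal S)-f(\mathcal S))^2$, averaged over training and a fresh campaign. We consider two kinds of data.

**Pilot cascades at scale $\beta\in(0,1]$.** Draw $\mathcal S\sim p_\chi$ and an independent rate $\rho$, uniform on $[0,\beta]$. Form the *$\rho$-thinning* $\mathcal T$ by keeping each member of $\mathcal S$ independently with probability $\rho$. Run an independent diffusion from $\mathcal T$, and record $(\mathcal S,\rho,\mathcal T,\mathcal I)$.

Pilots need not be interventions. Suppose that each node $v$ is a source independently with known probability $\rho\pi_v$, and that we want predictions under the probabilities $\pi_v$. Add each $v\notin\mathcal T$ independently with probability $\pi_v(1-\rho)/(1-\rho\pi_v)$. The resulting set $\mathcal S$ has exactly the joint law above.

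**Experiments with cap $k$.** The learner may sample campaigns. It adaptively chooses source sets of at most $k$ nodes and observes an independent cascade from each.

Three quantities govern our bounds:
$$\kappa=\frac{\beta}{2-\beta},\qquad \omega=\omega(\beta)=\frac2\pi\arcsin\kappa,\qquad \gamma=\min\{\omega,\tfrac12\}.$$
We have $\beta/\pi\le\omega\le\kappa\le\beta$, and $\omega=1/2$ at $\beta^*=2\sqrt2-2$. Put $\Lambda(x)=x(2+\ln(1/x))^2$ for $0<x\le1$ and $\Lambda(x)=4$ for $x\ge1$. This function is nondecreasing and concave. The letters $c,c'$ denote positive absolute constants whose values may change.

Several other literatures study related extrapolation problems. Approximate inclusion–exclusion (Linial & Nisan, 1990) shows that *exact* values on sets of size about $\sqrt n$ approximately determine coverage on $n$ elements. Chierichetti et al. (2024) develop this phenomenon for choice models. In lossy population recovery (Moitra & Saks, 2013; Polyanskiy et al., 2017), one sees the entire intersection $\mathcal T\cap r$, while a cascade reveals only whether it is empty. We borrow the use of bounded analytic functions from that work. Logarithmic prediction ranges occur for unseen species (Orlitsky et al., 2016), and Cortez et al. (2022) extrapolate from partial rollouts when outcomes are low-degree polynomials. To our knowledge, the optimal rate for learning an entire influence function from smaller cascades has not been determined before.

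## 3. Structure of the Influence Function

### 3.1. Thinning as polynomial evaluation

The difference of two functions of the form (1) can be written as
$$h(\mathcal S)=\sum\nolimits_t\alpha_t\,\mathbb I\{\mathcal S\cap r_t=\emptyset\},\qquad \sum\nolimits_t|\alpha_t|\le2.\tag{2}$$
A $\rho$-thinning of $\mathcal S$ misses $r$ with probability $z^{|\mathcal S\cap r|}$, where $z=1-\rho$. Pilots therefore observe a polynomial on $E_\beta=[1-\beta,1]$, and the full campaign corresponds to $z=0$. Whatever its degree, this polynomial is bounded on the complex unit disk.

**Lemma 1.** *Let $\delta>0$.*

*(i) If a polynomial $F$ satisfies $|F|\le1$ on the closed unit disk and $|F|\le\delta$ on $E_\beta$, then $|F(0)|\le\delta^\omega$.*

*(ii) Let a polynomial $N$ satisfy $|N(z,z')|\le1$ for $|z|,|z'|\le1$. Suppose that $|N(z,z')|\le\delta$ whenever, in addition, $z$ or $z'$ lies in $E_\beta$. Then $|\partial_z\partial_{z'}N(0,0)|\le400\,\Lambda(\delta^{2\gamma})$.*

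Part (i) is the classical two-constants theorem. Borwein et al. (1999) use inequalities of this type, and Brown & Grabovsky (2024) obtain the analogous arcsine exponent for a scalar completely monotone function. Part (ii) rests on a simple case of the estimates on crosses in several complex variables (Jarnicki & Pflug, 2011). We prove both parts in Appendix A.

**Corollary 2.** *Let $f$ and $f'$ have the form (1). If $\mathbb E(f'(\mathcal T)-f(\mathcal T))^2\le\epsilon$ at every fixed rate $\rho\le\beta$, then $\mathbb E(f'(\mathcal S)-f(\mathcal S))^2\le4\epsilon^\omega$.*

### 3.2. Continuing two copies of the error

The best worst-case error at the training scale is about $\sqrt{d/m}$, so Corollary 2 can give only $(d/m)^{\omega/2}$. To improve on this, we regard $h^2$ as the product of two copies of $h$ and thin them at different rates. The product is small on average as soon as *either* rate is observable, provided that the residual is balanced on suitable groups of campaigns.

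**Lemma 3.** *Let $h$ be as in (2). Suppose that for all $t$, all $l\in\{0,\dots,n\}$ and all $u\in[0,\beta]$,*
$$\big|\mathbb E\big[h(\mathcal T)\,\mathbb I\{|\mathcal S\cap r_t|=l,\ \rho\le u\}\big]\big|\le\zeta .$$
*Then $\mathbb E\,h(\mathcal S)^2\le6400\,\Lambda\big((\zeta\ln(2n))^{2\gamma}\big)$.*

**Strategy for learning:** group the pilots by how many members of the *full campaign* lie in each feature, and make the total residual small in every group.

## 4. Random Basis Function Approximation

We keep the parameterization of Du et al. (2014). Let $q$ be a known distribution on subsets of $\mathcal V$ with $p\le Cq$. The uniform distribution always qualifies with $C=2^d$, so this places no restriction on the model. Draw $r_1,\dots,r_K$ independently from $q$. For $w$ in the probability simplex, set
$$f^w(\mathcal S)=\sum\nolimits_{t=1}^K w_t\,\phi(|\mathcal S\cap r_t|).$$
We need a version of their approximation lemma in which one weight vector serves at both scales.

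**Lemma 4.** *Let $K=\lceil Cm\rceil$. There is a random $w^*$, depending only on the features and auxiliary coins, such that $\mathbb E(f^{w^*}(\mathcal S)-f(\mathcal S))^2\le1/m$ for every fixed $\mathcal S$.*

## 5. Learning Algorithm

Let $\mathcal G$ consist of the functions
$$\tau(\mathcal S,\rho)=\mathbb I\{|\mathcal S\cap r_t|=l,\ \rho\le u\}$$
with $t\le K$, $0\le l\le n$ and $u\in\{\beta/m,2\beta/m,\dots,\beta\}$. We choose
$$\widehat w\in\operatorname*{argmin}_{w\ge0,\ \sum w_t=1}\ \max_{\tau\in\mathcal G}\Big|\frac1m\sum_{i=1}^m\tau(\mathcal S_i,\rho_i)\big(y_i-f^w(\mathcal T_i)\big)\Big|.\tag{3}$$
Criteria of this kind underlie the Dantzig selector (Candès & Tao, 2007) and multiaccuracy (Hébert-Johnson et al., 2018). Here the groups come from Lemma 3.

> **Algorithm 1** PILOTLEARNER
>
> **input** $m$ pilot cascades, the distribution $q$, the bound $C$
> 1. Draw $K=\lceil Cm\rceil$ features from $q$.
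> 2. Compute $|\mathcal S_i\cap r_t|$ and $\phi(|\mathcal T_i\cap r_t|)$ for all $i,t$.
> 3. Solve the linear program (3).
>
> **output** $\widehat f=f^{\widehat w}$

The running time is polynomial in $d$, $m$ and $C$. With the assumption-free choice $C=2^d$ it is exponential, although the number of cascades needed remains nearly linear in $d$.

## 6. Sample Complexity

We state an upper bound, a lower bound and their combination. The proofs are in Appendix C. The upper bound allows some pilots to be skipped, which is useful under a cap.

**Lemma 5.** *Suppose that the label is replaced by $0$ whenever $|\mathcal T|$ exceeds a cap, and that this has probability at most $\eta\ge0$. Then Algorithm 1 has risk at most $c\,\Lambda(x)$, where*
$$x=\Big[\ln^2(2n)\Big(\frac{\ln(2Cnm)}m+\eta^2\Big)\Big]^{\gamma}.$$

**Lemma 6.** *In each case below there is a campaign distribution such that every learner using $m$ adaptive experiments has the stated risk on some diffusion model.*

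*(i) Let $1\le k\le n\le d/2$ and $m\ge d$. With campaigns of size $n$ and cap $k$, the risk is at least*
$$\frac{c\,x}{(2+\ln(1/x))^2},\qquad\text{where } x=\Big(\frac d{4nm}\Big)^{\omega(k/n)}.$$

*(ii) Let $d\le m\le d^3/1000$. Even without a cap, the risk is at least $c\sqrt{d/m}$.*

Part (ii) is the familiar rate of convex aggregation (Tsybakov, 2003), verified here for coverage functions.

Let $\mathcal R(d,m,\beta)$ be the minimax risk for $\sigma/d$ from $m$ pilots at scale $\beta$. The worst case is taken over all diffusion models and campaign distributions.

**Theorem 7.** *Let $d$ exceed an absolute constant, and let $d\le m\le d^3/1000$. For every $\beta\in(0,1]$,*
$$\frac{c}{\ln^4m}\Big(\frac dm\Big)^{\gamma}\le\mathcal R(d,m,\beta)\le c'\ln^3m\,\Big(\frac dm\Big)^{\gamma},\qquad \gamma=\min\Big\{\frac12,\frac2\pi\arcsin\frac{\beta}{2-\beta}\Big\}.$$
*For $\beta\le\beta^*$, the upper limit on $m$ can be replaced by $2\lceil\ln^3m\rceil\le d$.*

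Intuitively, two obstacles compete. One is the number of possible reachability patterns, which is present at every scale. The other is the instability of continuation from $E_\beta$ to $0$. The slower of the two rates is attainable, so their costs do not compound.

The same bounds tell us how large a campaign can be predicted under a cap.

**Corollary 8.** *Let $1\le k\le n\le d/2$ and $m\ge d^2$, and consider $m$ experiments with cap $k$. For every $\epsilon>0$ there is $c_\epsilon>0$ such that risk $\epsilon$ is attainable whenever*
$$n\le c_\epsilon\,k\min\{k,\ln m\}.$$
*If $n>6k\min\{k,\ln m\}$, every learner has risk at least $c$ on some instance.*

## 7. Influence Maximization

We now seek $n$ sources with influence close to $\mathrm{OPT}=\max_{|\mathcal S|\le n}\sigma(\mathcal S)$, using experiments with cap $k$. Extrapolating each marginal gain to the precision that the usual greedy analysis requires would cost $d^{O(n/k)}$. We instead optimize a surrogate objective whose gains can be estimated from thinned sets without bias. Surrogates that reward repeated coverage were used for a different purpose by Filmus & Ward (2012).

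**Lemma 9.** *For $\beta,\epsilon\in(0,1]$ there is an explicit finite sum $\psi(l)=\sum_i b_i(1-\rho_i)^l$, with all $\rho_i\in[0,\beta]$, such that*
$$\psi(0)=1,\qquad \psi(l)\ge0\ \ (l\in\mathbb N),\qquad \sum_{l\ge1}\psi(l)\le\epsilon,\qquad \sum_i|b_i|\le(2/\epsilon)^{c/\beta}.$$

**Theorem 10.** *Let $k\le n\le d$ and $\epsilon,\delta\in(0,1/2)$.*

*(i) If $k\ge c\sqrt{n\ln(2/\epsilon)}$, an algorithm using experiments with cap $k$ finds a set $\mathcal S$ of size $n$ with $\sigma(\mathcal S)\ge(1-1/e-\epsilon)\,\mathrm{OPT}$. It succeeds with probability at least $1-\delta$ on every diffusion model. Its running time and number of experiments are at most $\mathrm{poly}(d)\,(2/\epsilon)^{O(n/k)}\ln(1/\delta)$.*

*(ii) For each $\lambda\in(0,1)$ there is $c_\lambda>0$ with the following property. If $n/k$ and $d/n$ are at least $1/c_\lambda$, then attaining expected ratio $\lambda$ on every model requires at least $e^{c_\lambda n/k}$ experiments with cap $k$.*

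Part (i) does not involve $C$. For fixed $\epsilon$, it gives a polynomial-time algorithm whose experiments have $O(n/\log d+\sqrt n)$ sources.

## 8. Conclusion

The coverage structure of influence makes small cascades informative about large campaigns. We have found the minimax exponent for this task, its transition at $\beta=2\sqrt2-2$, and the cost of selecting sources through small experiments. The logarithmic factors remain open. Our lower bounds use general reachability models, so particular parametric models may admit faster rates.

## A. Proofs for Structure of the Influence Function

*Proof of Lemma 1.* Both claims are immediate for $\delta\ge1$, the second by Cauchy's estimate. Part (i) is also immediate for $\beta=1$. In part (ii) we may replace $\beta$ by $\min\{\beta,\beta^*\}$, which can only shrink $E_\beta$ and preserves $\gamma$. So assume $\delta,\beta<1$.

Let $\Omega$ be the open unit disk minus $E_\beta$. The map $s=(1-z)/(\kappa(1+z))$ sends $\Omega$ onto the right half-plane minus $(0,1]$. Hence $z\mapsto\sqrt{s^2-1}$ maps $\Omega$ conformally onto the right half-plane. Its inverse extends continuously to the boundary, including $\infty$, and sends the segment $[-i,i]$ onto $E_\beta$.

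Let $\pi\nu(z)$ be the angle that this segment subtends at the image of $z$. Then $\nu$ is positive and harmonic on $\Omega$, and
$$\nu(0)=\frac2\pi\arctan\frac1{\sqrt{\kappa^{-2}-1}}=\omega .$$
Composing the inverse with a Möbius map gives, for each $z\in\Omega$, an analytic map $\varphi_z$ from the unit disk to $\Omega$ with $\varphi_z(0)=z$. It is continuous on the closed disk and sends a boundary arc of normalized length $\nu(z)$ into $E_\beta$. By a rotation we may place this arc anywhere.

For (i), apply the sub-mean-value inequality to $\log|F\circ\varphi_0|$.

For (ii), place the arcs of $\varphi_z$ and $\varphi_{z'}$ end to end. Their union has length $\min\{1,\nu(z)+\nu(z')\}$, and $|N(\varphi_z,\varphi_{z'})|\le\delta$ on it. The same inequality gives
$$|N(z,z')|\le\delta^{\min\{1,\nu(z)+\nu(z')\}}.$$
Since $\beta\le\beta^*$, we have $\omega=\gamma\le1/2$, and $\Omega$ contains the disk of radius $1/6$ about $0$. Harnack's inequality gives $\nu(z)\ge\gamma(1-12|z|)$ on that disk.

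Put $\ell=2\gamma\ln(1/\delta)$. On the circles $|z|=|z'|=1/(12(1+\ell))$ we obtain $|N|\le e^{1-\ell}$. Cauchy's estimate then bounds the mixed derivative by
$$144e(1+\ell)^2e^{-\ell}\le400\,\Lambda(\delta^{2\gamma}).\qquad\square$$

*Proof of Corollary 2.* Write $h=f'-f$ as in (2), and set
$$F(z)=\tfrac14\,\mathbb E_{\mathcal S}\sum\nolimits_{t,t'}\alpha_t\alpha_{t'}\,z^{|\mathcal S\cap(r_t\cup r_{t'})|}.$$
Then $|F|\le1$ on the disk. Also $4F(1-\rho)=\mathbb E\,h(\mathcal T)^2$ at rate $\rho$, and $4F(0)=\mathbb E\,h(\mathcal S)^2$. Apply Lemma 1(i). □

*Proof of Lemma 3.* With $l_t=|\mathcal S\cap r_t|$, define
$$G_{\mathcal S}(z)=\sum_t\alpha_t\frac{1-z^{l_t+1}}{l_t+1},\qquad N(z,z')=\frac1{16}\,\mathbb E_{\mathcal S}\big[G_{\mathcal S}(z)G_{\mathcal S}(z')\big].$$
On the disk $|G_{\mathcal S}|\le4$, so $|N|\le1$. Since $G_{\mathcal S}'(0)=-h(\mathcal S)$,
$$\mathbb E\,h(\mathcal S)^2=16\,\partial_z\partial_{z'}N(0,0).$$
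For $u\in[0,\beta]$,
$$G_{\mathcal S}(1-u)=\int_0^u\sum_t\alpha_t(1-\rho)^{l_t}\,d\rho=\beta\,\mathbb E\big[h(\mathcal T)\mathbb I\{\rho\le u\}\mid\mathcal S\big].$$
Expand the other factor as
$$G_{\mathcal S}(z')=\sum_t\sum_{l=0}^n\alpha_t\frac{1-(z')^{l+1}}{l+1}\,\mathbb I\{|\mathcal S\cap r_t|=l\}.$$
For $|z'|\le1$, the hypothesis now gives
$$|N(1-u,z')|\le\frac{\beta\zeta}{4}\sum_{l=0}^n\frac1{l+1}\le\zeta\ln(2n).$$
As $N$ is symmetric, Lemma 1(ii) applies. □

## B. Proofs for Random Basis Function Approximation

*Proof of Lemma 4.* Accept each feature $r_t$ independently with probability $p(r_t)/(Cq(r_t))$. The number $Z$ of accepted features is binomial with parameters $K$ and $1/C$. Given which features are accepted, they are independent draws from $p$.

Let $w^*$ be uniform on the accepted features, and arbitrary if $Z=0$. The conditional mean squared error is at most $1/(4Z)$ for $Z\ge1$ and at most $1$ otherwise. It is therefore at most $1/(Z+1)$, and $\mathbb E[1/(Z+1)]\le C/(K+1)\le1/m$. □

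## C. Proofs for Sample Complexity

We first analyze the algorithm. We then construct a function that nearly attains Lemma 1(i), turn it into hard diffusion models, and combine the bounds.

### C.1. Analysis of the algorithm

*Proof of Lemma 5.* Condition on the features and $w^*$. Let $\Delta$ be the largest absolute difference between the empirical and population means of
$$\tau(\mathcal S,\rho)\big(y-\phi(|\mathcal T\cap r_t|)\big),\qquad \tau\in\mathcal G,\ t\le K.$$
There are at most $K^2(n+1)m$ such variables, all with values in $[-1,1]$. Hoeffding's maximal inequality gives $\mathbb E\Delta\le c\sqrt{\ln(2Cnm)/m}$. By convexity, $\Delta$ also bounds the deviation of $\tau\cdot(y-f^w(\mathcal T))$ for every $w$.

Let $e_0^2=\mathbb E_{\mathcal T}(f^{w^*}(\mathcal T)-f(\mathcal T))^2$. Every population residual $\mathbb E[\tau\cdot(y-f^{w^*}(\mathcal T))]$ is at most $e_0+\eta$ in absolute value. The optimum in (3) is thus at most $e_0+\eta+\Delta$. Hence every population residual of $\widehat w$ is at most $e_0+\eta+2\Delta$ in absolute value.

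Put $h=f^{\widehat w}-f^{w^*}$. Since $|h|\le1$, rounding a threshold $u$ to the grid changes an expectation in Lemma 3 by at most $1/m$. That lemma therefore applies with
$$\zeta=2e_0+2\eta+2\Delta+1/m.$$
Lemma 4 gives $\mathbb Ee_0\le m^{-1/2}$. As $2\gamma\le1$, the bound of Lemma 3 is concave in $\zeta$, and Jensen's inequality yields $\mathbb E\,h(\mathcal S)^2\le c\Lambda(x)$. By Lemma 4 again, the risk is at most $2\,\mathbb E\,h(\mathcal S)^2+2/m\le c'\Lambda(x)$. □

### C.2. An extremal function

**Lemma 11.** *For $\beta\in(0,1]$ and $L\ge0$ there is a real power series $A(z)=\sum_{l\ge0}a_lz^l$ with*
$$\sum_l|a_l|\le7+3\kappa L,\qquad A(0)\ge e^{-\pi L\omega/2},\qquad |A(z)|\le2(1-z)^2e^{-\pi L/2}\ \text{ on }E_\beta.$$

*Proof.* The cosine maps the strip $|\mathrm{Re}\,\theta|<\pi$ onto $\mathbb C\setminus(-\infty,-1]$, identifying only $\theta$ with $-\theta$. Since $\cosh$ is even,
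$$\Psi(\cos\theta)=\frac{\cosh(L\theta)}{\cosh(\pi L/2)}$$
defines an analytic function on that domain.

The half-plane $\mathrm{Re}\,x\ge0$ corresponds to $|\mathrm{Re}\,\theta|\le\pi/2$. On it, $|\Psi(x)|\le1$ and $|\Psi'(x)|\le L|1-x^2|^{-1/2}$. The latter bound is at most $L$ on the imaginary axis and vanishes at infinity. By the maximum principle, $|\Psi'|\le L$ throughout the half-plane.

Set
$$A(z)=(1-z)^2\,\Psi\Big(\kappa\frac{1+z}{1-z}\Big).$$
This function is real on $(-1,1)$, and $|A'|\le4+2\kappa L$ on the open disk. Cauchy–Schwarz and Parseval give
$$\sum_l|a_l|\le1+\frac{\pi}{\sqrt6}\Big(\sum_l l^2a_l^2\Big)^{1/2}\le7+3\kappa L.$$
In particular, $A$ is continuous on the closed disk and $A(1)=0$.

For $1-\beta\le z<1$ the argument of $\Psi$ is at least $1$. The corresponding $\theta$ is imaginary, so $|\Psi|\le2e^{-\pi L/2}$. Finally,
$$A(0)=\frac{\cosh(L\arccos\kappa)}{\cosh(\pi L/2)}\ge e^{-L\arcsin\kappa}=e^{-\pi L\omega/2}.\qquad\square$$

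### C.3. Lower bounds

We use the following form of Assouad's method.

**Lemma 12.** *Let $\mathcal X$ be a set of at most $d/2$ nodes, and let campaigns be nonempty subsets of $\mathcal X$. For each $\xi\in\{0,1\}^J$, let $r_\xi$ be a random subset of $\mathcal X$ and put $g_\xi(\mathcal T)=\Pr[\mathcal T\cap r_\xi=\emptyset]$. Write $\xi^i$ for $\xi$ with bit $i$ flipped. Suppose that, for all $\xi,\xi'$ and all permitted source sets $\mathcal T$,*
$$\sum_i\big(g_\xi(\mathcal T)-g_{\xi^i}(\mathcal T)\big)^2\le\frac Jm,\qquad \mathbb E_{\mathcal S}\big(g_\xi(\mathcal S)-g_{\xi'}(\mathcal S)\big)^2\ge\lambda\frac{\|\xi-\xi'\|_1}J.$$
*Then every learner using $m$ adaptive experiments has risk at least $\lambda/576$ on some model.*

*Proof.* Let $r$ equal $\emptyset$, $\mathcal X$ or $r_\xi$, each with probability $1/3$. Draw an edge from every node of $r$ to every node outside $\mathcal X$. A cascade is determined by $\mathcal T$ and the bit $\mathbb I\{\mathcal T\cap r\ne\emptyset\}$. If $\mathcal T$ meets $\mathcal X$, this bit has mean $(2-g_\xi(\mathcal T))/3\in[1/3,2/3]$. Otherwise it is zero. The Kullback–Leibler divergence between its laws under $\xi$ and $\xi^i$ is therefore at most $\frac12(g_\xi(\mathcal T)-g_{\xi^i}(\mathcal T))^2$.

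Let $P_\xi$ be the law of the learner's transcript. The chain rule gives $\sum_i\mathrm{KL}(P_\xi\|P_{\xi^i})\le J/2$. By the Pinsker and Jensen inequalities, the total variation distance between $P_\xi$ and $P_{\xi^i}$ is at most $1/2$ on average over $i$. For uniform $\xi$, every estimate $\widehat\xi$ thus has $\mathbb E\|\widehat\xi-\xi\|_1\ge J/4$.

Rounding an estimate of $g_\xi$ to the nearest member of the family at most doubles its $L_2(p_\chi)$ error. Its risk is consequently at least $\lambda/16$. On campaigns, $\sigma/d$ is a known affine function of $g_\xi$ with slope at least $1/6$ in absolute value. □

*Proof of Lemma 6(i).* Take $J=\lfloor d/(2n)\rfloor\ge d/(4n)$ disjoint blocks $B_i$ of $n$ nodes. A campaign is a uniformly chosen block. Apply Lemma 11 with $\beta=k/n$ and $L=\pi^{-1}\ln(m/J)$, and put $W=7+3\kappa L$.

Since $A(1)=0$, the positive and negative parts of $(2a_l/W)_l$ have the same mass, which is at most $1$. Add the missing mass to each at $l=0$. This gives two distributions $\mu_0,\mu_1$ whose generating functions satisfy $Q_0-Q_1=2A/W$.

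Independently for each block, draw $l\sim\mu_{\xi_i}$ and put $l$ independent uniform draws from $B_i$ into $r_\xi$. With $x_i=|\mathcal T\cap B_i|/n$,
$$g_\xi(\mathcal T)=\prod\nolimits_iQ_{\xi_i}(1-x_i).$$
The cap gives $\sum_ix_i\le\beta$. Flipping bit $i$ changes this product by at most $(4/W)x_i^2e^{-\pi L/2}$. The squared changes therefore sum to at most $e^{-\pi L}=J/m$.

Also $g_\xi(B_i)=Q_{\xi_i}(0)$. Lemma 12 applies with
$$\lambda=\frac{4A(0)^2}{W^2}\ge\frac{4(J/m)^\omega}{W^2}.$$
Finally, $\kappa L\le L\arcsin\kappa=\frac12\omega\ln(m/J)$, which bounds $W$ as required. □

*Proof of Lemma 6(ii).* We encode bits in the values of pairs, as in lower bounds for sketches (Liberty et al., 2016). Let $U$ have $\lfloor d/4\rfloor$ nodes. Choose the least $M\ge\sqrt{m/(4|U|)}$ for which $M+1$ is a power of two. The range of $m$ ensures that $M+1\le d/4$ and $M\le c\sqrt{m/d}$.

Let $U'$ consist of $M+1$ further nodes. Let $(H_{va})$, for $v\in U'$ and $1\le a\le M$, be the nonconstant columns of a Sylvester–Hadamard matrix. Index the $J=|U|M$ bits as $\xi_{ua}$.

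To generate $r_\xi$, choose $a$ uniformly. Include $v\in U'$ when $H_{va}=-1$. Include $u\in U$ with certainty when $\xi_{ua}=0$, and independently with probability $1/2$ otherwise. Then
$$g_\xi(\mathcal T)=\frac1M\sum_a\ \prod_{u\in\mathcal T\cap U}\frac{\xi_{ua}}2\ \prod_{v\in\mathcal T\cap U'}\frac{1+H_{va}}2 .$$
If $s=|\mathcal T\cap U|$, only $sM$ bits affect this value, each by at most $2^{-s}/M$. The squared changes sum to at most $s4^{-s}/M\le1/(4M)\le J/m$.

Let a campaign be a uniform pair $\{u,v\}$ with $u\in U$ and $v\in U'$. The columns of $H$ are orthogonal to one another and to the constant vector. Hence
$$\mathbb E_{\mathcal S}(g_\xi(\mathcal S)-g_{\xi'}(\mathcal S))^2\ge\frac{\|\xi-\xi'\|_1}{16M^2|U|}.$$
Apply Lemma 12 with $\lambda=1/(16M)$. □

### C.4. The minimax rate and the prediction range

*Proof of Theorem 7.* The upper bound is Lemma 5 with $C=2^d$, $n=d$ and $\eta=0$, since $\ln m\le d\le m$. For $\beta\ge\beta^*$, the lower bound is Lemma 6(ii).

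Now let $\beta\le\beta^*$. Put $n=\lceil\ln^3m\rceil$ and $k=\lfloor(\beta+1/\ln m)n\rfloor$. Under either condition on $m$, we have $1\le k\le n\le d/2$ for large $d$. By Hoeffding's inequality, a pilot of an $n$-node campaign exceeds the cap $k$ with probability at most $m^{-2}$. A capped learner can thus simulate any pilot learner, except with probability $1/m$. With outputs clipped to $[0,1]$, this adds at most $1/m$ to the risk.

The function $\omega$ is increasing and Lipschitz on $[0,0.9]$, so $\omega(k/n)\le\gamma+c/\ln m$. In Lemma 6(i) we therefore have $x\ge c(d/m)^\gamma n^{-1/2}$. The resulting risk is at least $c(d/m)^\gamma/\ln^4m$, which absorbs the loss of $1/m$ for large $d$. □

*Proof of Corollary 8.* Run pilots at scale $\beta=k/(2n)$, skipping those that exceed the cap. Chernoff's inequality gives $\eta\le e^{-k/6}$, and $\gamma\ge k/(2\pi n)$.

Because $n\ge k$, the hypothesis with small $c_\epsilon$ forces $k$ and $m$ to be large and $n\le k^2$. Using $d\le\sqrt m$ and $C=2^d$, the quantity in Lemma 5 satisfies
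$$x\le\big(m^{-1/4}+e^{-k/4}\big)^\gamma\le2\exp\Big(-\frac{k\min\{k,\ln m\}}{8\pi n}\Big).$$
This proves the first claim.

If $n>6k\ln m$, the quantity $x$ in Lemma 6(i) is bounded below by a constant, since $\omega(k/n)\le k/n$.

If $n>6k^2$, we use the theorem of Nisan & Szegedy (1994): a real polynomial within $1/3$ of OR on $\{0,1\}^n$ has degree at least $\sqrt{n/6}$. By linear programming duality, there is a signed measure $\alpha$ on subsets of $[n]$ with $\|\alpha\|_1=1$ and $|\alpha(\emptyset)|\ge1/3$ that annihilates all polynomials of degree at most $k$.

As a function of $r$, the indicator $\mathbb I\{\mathcal T\cap r=\emptyset\}$ has degree at most $|\mathcal T|$. The distributions $2\alpha^+$ and $2\alpha^-$ therefore give the same $g$ on all permitted sets. Their values on $[n]$ differ by at least $2/3$. Apply Lemma 12 with $J=1$ and the single campaign $[n]$. □

## D. Proofs for Influence Maximization

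*Proof of Lemma 9.* Let $N=\lceil(2/\beta)\ln(2/\epsilon)\rceil$ and $z_i=1-\beta i/(2N)$ for $1\le i\le N$. Define the Blaschke product
$$B(z)=\prod_i\frac{z_i-z}{1-z_iz}.$$
Then $B(0)^2\le e^{-\beta N/2}\le\epsilon/2$. The rational function $1-B(0)B(z)$ vanishes at infinity, so it equals $\sum_ic_i/(1-z_iz)$. Its Taylor coefficients are $e_l=\sum_ic_iz_i^l$. Since $|B|=1$ on the unit circle,
$$e_0=1-B(0)^2,\qquad \sum_{l\ge1}e_l^2=B(0)^2\big(1-B(0)^2\big).$$

Set $\psi(l)=e_l^2/e_0^2$. The first three properties follow. Expanding the square gives exponentials with bases $z_iz_j\ge1-\beta$. Computing residues,
$$|c_i|=\frac{B(0)}{z_i}(1-z_i^2)\prod_{j\ne i}\frac{1-z_iz_j}{|z_i-z_j|}\le\frac{(2N)^{N-1}}{(i-1)!\,(N-i)!}.$$
Thus $\sum_i|c_i|\le(4e)^N$, and the coefficients of $\psi$ have absolute sum at most $4(4e)^{2N}$. □

*Proof of Theorem 10(i).* Take $\psi$ from Lemma 9 with $\beta=(k-1)/(2n)$, and put $\Gamma=\sum_i|b_i|\le(2/\epsilon)^{O(n/k)}$. With $p=d^{-1}\sum_jp_j$, define
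$$\widetilde\sigma(\mathcal S)=d\;\mathbb E_{r\sim p}\sum_{l<|\mathcal S\cap r|}\psi(l).$$
Then $\sigma\le\widetilde\sigma\le(1+\epsilon)\sigma$. For $v\notin\mathcal S$, with $\mathcal T_i$ a $\rho_i$-thinning of $\mathcal S$,
$$\widetilde\sigma(\mathcal S\cup\{v\})-\widetilde\sigma(\mathcal S)=d\,\mathbb E\big[\mathbb I\{v\in r\}\psi(|\mathcal S\cap r|)\big]=\sum_ib_i\,\mathbb E\big[\sigma(\mathcal T_i\cup\{v\})-\sigma(\mathcal T_i)\big].\tag{4}$$
Since $\psi\ge0$ and $\psi(0)=1$, this gain is at least the true marginal gain of $v$.

To estimate (4), choose $i$ with probability $|b_i|/\Gamma$ and run cascades from $\mathcal T_i\cup\{v\}$ and $\mathcal T_i$. Multiply the difference of their sizes by $\Gamma\,\mathrm{sign}(b_i)$. If $|\mathcal T_i|\ge k$, skip the experiments and record zero.

Skipping has probability at most $e^{-(k-1)/6}$, and every true gain is at most $\mathrm{OPT}$. The bias is therefore at most
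$$\Gamma e^{-(k-1)/6}\,\mathrm{OPT}\le\frac{\epsilon\,\mathrm{OPT}}{2n}.$$
This uses $k\le n$ and $k^2\ge c^2n\ln(2/\epsilon)$ with $c$ large.

Since $\mathrm{OPT}\ge n$, Hoeffding's inequality shows that $O(\Gamma^2d^2\epsilon^{-2}\ln(d/\delta))$ repetitions estimate (4) within $\epsilon\,\mathrm{OPT}/n$, except with probability $\delta/(nd)$. Use fresh experiments for each estimate. Starting from the empty set, add the node of largest estimated gain, $n$ times.

With probability at least $1-\delta$, all estimates are accurate. By submodularity of $\sigma$, some node has true gain at least $(\mathrm{OPT}-\sigma(\mathcal S))/n$. Each step therefore increases $\widetilde\sigma$ by at least
$$\frac{(1-2\epsilon)\mathrm{OPT}-\widetilde\sigma(\mathcal S)}n .$$
After $n$ steps, $\widetilde\sigma(\mathcal S)\ge(1-1/e)(1-2\epsilon)\mathrm{OPT}$. Hence $\sigma(\mathcal S)\ge(1-1/e-2\epsilon)\mathrm{OPT}$. Replace $\epsilon$ by $\epsilon/2$. □

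*Proof of Theorem 10(ii).* We hide one good block among bad ones, following Balkanski et al. (2017). Let $J=\lceil5/\lambda\rceil$ and $R=100J^2$. We may assume $\beta=Rk/n\le1$. Apply Lemma 11 with $L=1/\beta$, and divide by $A(0)\ge1/5$. The resulting series $A_0$ has $A_0(0)=1$ and absolute coefficient sum at most $50$. On $E_\beta$ it satisfies $|A_0|\le10e^{-\pi/(2\beta)}$.

Let $Q(z)=(z+\dots+z^R)/R$. For $l\ge1$, the absolute coefficient sum of $(1-z)Q(z)^l$ is at most $2/R$. These polynomials vanish at $z=1$, so
$$(1-z)A_0(Q(z))=(1-z)+\sum_{l\ge1}e_l(1-z^l),\qquad \sum_l|e_l|\le\frac{100}R=\frac1{J^2}.$$
Define
$$F_1(z)=\tfrac12\Big[(1-z)+\sum_le_l^+(1-z^l)\Big],\qquad F_0(z)=\tfrac12\sum_le_l^-(1-z^l).$$
In each, the weights of the terms $1-z^l$ are nonnegative and sum to at most $1$. Draw $l$ with these weights, putting the remaining mass at $0$, and let $r$ consist of $l$ independent uniform draws from an $n$-node block. A set containing a fraction $x$ of the block meets $r$ with probability $F_1(1-x)$ or $F_0(1-x)$, respectively. For $x\le k/n$ we have $Q(1-x)\in E_\beta$, so the two probabilities differ by at most $5e^{-\pi/(2\beta)}$.

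Take $J$ independent blocks. Each has its own audience of $a=\lfloor d/J\rfloor-n$ nodes, with edges from its random set $r$ to its whole audience. One uniformly chosen block uses $F_1$, and the others use $F_0$. Then $\mathrm{OPT}\ge a/2$. A set of $n$ sources containing a fraction $x$ of the good block has influence at most $n+\frac a2(x+1/J)$.

If all blocks used $F_0$, the learner's output would be independent of the good index, giving $\mathbb Ex\le1/J$. Couple this run with the true run, one experiment at a time. After $m$ experiments, the expected approximation ratio is at most
$$\frac{2n}a+\frac2J+5m\,e^{-\pi n/(2Rk)}.$$
For large $d/n$, the first two terms sum to at most $3\lambda/5$. Ratio $\lambda$ then requires $m\ge(2\lambda/25)e^{\pi n/(2Rk)}$, which proves the claim for sufficiently small $c_\lambda$. □
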